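# A SHORT PROOF OF THE CONVERGENCE PROPERTIES OF A SMOOTHING APPROACH FOR MATHEMATICAL PROGRAMS WITH SYMMETRIC CONE COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Zhang, Zhang and Wu approximated a mathematical program with symmetric cone complementarity constraints (SCMPCC) by smooth problems $P_\varepsilon$ with feasible sets $\mathcal F_\varepsilon$. Their main theorem gives the Hausdorff convergence rate $O(|\varepsilon|)$ when these sets are uniformly bounded, $\mathcal F_0$ is nonempty, and the constraint qualification SCMPCC-LICQ holds throughout $\mathcal F_0$. We deduce this theorem from the classical inverse function theorem. The reason is that SCMPCC-LICQ says exactly that a certain smooth map, built from scalings of the cone, is a submersion. Under the same hypotheses, $\mathcal F_\varepsilon$ and the optimal value are Lipschitz in $\varepsilon$ on an interval around $0$, and the solution mapping is outer semicontinuous at $0$. The same map shows that an accumulation point of stationary points of $P_\varepsilon$, as $\varepsilon\to0$, is C-stationary if it satisfies SCMPCC-LICQ.

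*2020 Mathematics Subject Classification.* Primary: 90C33, 90C31; Secondary: 17C20.

*Key words and phrases.* Symmetric cone complementarity constraints, smoothing, rate of convergence, cone automorphism, C-stationary point.

## 1. Introduction

Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra $\mathbb V$ with identity $e$. The problem studied here is

$$
\text{(SCMPCC)}\qquad
\begin{aligned}
\min_{z\in\mathbb R^n}\quad & f(z)\\
\text{s.t.}\quad & g(z)\le0,\quad h(z)=0,\\
& G(z)\in\mathcal K,\quad H(z)\in\mathcal K,\quad \langle G(z),H(z)\rangle=0,
\end{aligned}
$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^q$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to\mathbb V$ are continuously differentiable. Complementarity over the orthant, over second-order cones and over the semidefinite cone are special cases. Such constraints appear, for example, when the optimality conditions of a conic program are imposed inside another problem.

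Because the usual constraint qualifications fail for these constraints, one often solves smooth approximations $P_\varepsilon$ instead. For the orthant, Fukushima and Pang [10] studied limits of stationary points, and Bouza and Still [4] obtained the Hausdorff convergence rate of the feasible sets. Limits of stationary points were treated for second-order cones in [15], and for symmetric cones by Yan and Fukushima [14].

Zhang, Zhang and Wu [16] asked whether the rate of Bouza and Still persists for every symmetric cone. Their main result, [16, Theorem 4.5], says that it does, under uniform boundedness and SCMPCC-LICQ. They also obtained convergence results for optimal values and solutions [16, Theorem 4.9] and for stationary points [16, Theorem 4.11]. Their arguments use a description of the generalized Jacobian of the projection onto $\mathcal K$, an implicit function theorem for Lipschitz maps, epi-convergence, and limits of Jordan frames.

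We prove these three theorems without those tools. A group of linear scalings preserves the exact complementarity set and all its smoothed versions. If the scaling is treated as an extra unknown, SCMPCC-LICQ becomes the surjectivity of one ordinary Jacobian. Surjectivity gives the convergence rate, and injectivity of the adjoint gives convergence of the multipliers. The argument needs only $C^1$ data, where [16] assumes $C^2$, and it compares any two small values of the parameter.

Several ingredients are known. The scaling invariance is standard in interior-point methods; see Schmieta and Alizadeh [13] and Permenter [12]. Bishop, Reich and Manchester [2] use the group structure of relaxed scalar complementarity to design a solver. For the semidefinite cone, Hou, Peng and Ding [11, (2.4) and Proposition 2.7] replace the spectral multiplier conditions of Ding, Sun and Ye [7] by one matrix equation and derive a uniform multiplier bound. The first assertion of our Lemma 3.3 is a Jordan-algebraic counterpart of their equation. Constraint qualifications are read as transversality conditions in [3] and [1]. The step that we have not found elsewhere is to combine the scalings with the constraints into the submersion (5), which removes the nonsmoothness from the proof.

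Section 2 collects textbook facts. Section 3 reformulates SCMPCC-LICQ, and Section 4 proves the convergence theorems. No result of [16] is used.

We write $\mathcal JF$ for a Jacobian, $A^*$ for an adjoint, and $t^\pm=\max\{\pm t,0\}$. Product spaces carry the Euclidean product norm. The distance from $z$ to a set $C$ is $d(z,C)$, with $d(z,\emptyset)=\infty$. The feasible set of SCMPCC is $\mathcal F$.

## 2. Preliminaries

### 2.1. Background in analysis

The Hausdorff distance between nonempty compact sets is

$$\mathbb H(C,D)=\max\Big\{\max_{z\in C}d(z,D),\ \max_{z\in D}d(z,C)\Big\}.$$

A set-valued mapping $S$ is outer semicontinuous at $0$ if $\varepsilon_k\to0$, $z^k\in S(\varepsilon_k)$ and $z^k\to\bar z$ imply $\bar z\in S(0)$.

We need the following finite-dimensional case of the Lyusternik–Graves theorem (see [8]).

**Lemma 2.1.** *Let $\Theta$ be a $C^1$ map between Euclidean spaces, and let $\mathcal J\Theta(\bar\xi)$ be surjective. There are neighborhoods $U$ of $\bar\xi$ and $N$ of $\Theta(\bar\xi)$, and a constant $C$, such that for all $\xi\in U$ and $\eta\in N$ some $\xi'$ satisfies*

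$$\Theta(\xi')=\eta,\qquad \|\xi'-\xi\|\le C\|\eta-\Theta(\xi)\|.$$

*Proof.* Let $\Gamma$ be the orthogonal projection onto $\ker\mathcal J\Theta(\bar\xi)$, viewed as a map into that kernel. Then $\Lambda=(\Theta,\Gamma)$ has an invertible derivative at $\bar\xi$. By the inverse function theorem, $\Lambda$ maps a neighborhood $U$ of $\bar\xi$ bijectively onto a product $N\times N'$ of open balls, with a Lipschitz inverse. Take $\xi'=\Lambda^{-1}(\eta,\Gamma\xi)$. ∎

### 2.2. Euclidean Jordan algebras

Put $L(x)y=x\circ y$ and $Q(x)=2L(x)^2-L(x^2)$. Both operators are self-adjoint. The following facts are standard; see Faraut and Korányi [9, Chapters II–IV].

**(J1) Spectral decomposition.** Every $x\in\mathbb V$ can be written as $x=\sum_{i=1}^r t_ic_i$, where $c_1,\dots,c_r$ is a Jordan frame. In particular, the $c_i$ are mutually orthogonal idempotents with sum $e$, so $\|x\|\le\|e\|\max_i|t_i|$. We have $x\in\mathcal K$ exactly when all $t_i\ge0$, and $x\in\operatorname{int}\mathcal K$ exactly when all $t_i>0$. Functions of $x$, such as $\sqrt x$, $x^{-1}$ and $\exp x$, act on the eigenvalues $t_i$.

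**(J2) Moreau decomposition.** The cone $\mathcal K$ is self-dual. Hence $x=\sum t_ic_i$ has exactly one representation $x=a-b$ with $a,b\in\mathcal K$ and $\langle a,b\rangle=0$. It is given by $a=\sum t_i^+c_i=\Pi_{\mathcal K}(x)$ and $b=\sum t_i^-c_i$, where $\Pi_{\mathcal K}$ is the metric projection.

**(J3) Peirce decomposition.** A Jordan frame determines an orthogonal decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$. For every $x=\sum t_ic_i$ in this frame, $L(x)$ acts on $\mathbb V_{ij}$ as the scalar $(t_i+t_j)/2$. Consequently $Q(x)$ acts there as $t_it_j$.

**(J4) Quadratic representation.** If $s$ and $a$ are invertible, then $Q(s)$ maps $\mathcal K$ onto itself and $(Q(s)a)^{-1}=Q(s)^{-1}a^{-1}$ [9, Propositions III.2.2 and II.3.3].

By (J3), the derivative $2L(x)$ of $x\mapsto x^2$ is invertible on $\operatorname{int}\mathcal K$. The square root is therefore smooth there.

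For $w\in\mathbb V$, define the scaling

$$T_w:=\exp L(w).$$

It is self-adjoint, its inverse is $T_{-w}$, and $T_w=Q(\exp(w/2))$ by (J3). Thus (J4) gives

$$T_w\mathcal K=\mathcal K,\qquad (T_wa)^{-1}=T_{-w}\,a^{-1}\quad(a\in\operatorname{int}\mathcal K).\tag{1}$$

## 3. C-stationarity and SCMPCC-LICQ

Fix $\bar z\in\mathcal F$, and let $I=\{i:g_i(\bar z)=0\}$. Write

$$\bar x=G(\bar z)-H(\bar z)=\sum_i t_ic_i,$$

and let $\alpha,\beta,\gamma$ be the sets of indices with $t_i>0$, $t_i=0$, $t_i<0$, respectively. For $u\in\mathbb V$, let $u_{ij}=u_{ji}$ be its component in $\mathbb V_{ij}$. Let $u_{\beta\beta}$ be the sum of the components with $i\le j$ and $i,j\in\beta$.

For a multiplier $y=(\lambda,\mu,u,v)\in\mathbb R^I\times\mathbb R^p\times\mathbb V\times\mathbb V$, put

$$D(z)y=\mathcal Jg_I(z)^*\lambda+\mathcal Jh(z)^*\mu+\mathcal JG(z)^*u+\mathcal JH(z)^*v,$$

and consider the conditions

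$$
\begin{aligned}
u_{ij}&=0 && (i\in\alpha,\ j\in\alpha\cup\beta),\\
v_{ij}&=0 && (i\in\gamma,\ j\in\beta\cup\gamma),\\
\tfrac{t_i}{t_i-t_j}\,(u_{ij}+v_{ij})&=v_{ij} && (i\in\alpha,\ j\in\gamma).
\end{aligned}\tag{2}
$$

The next two definitions are [16, Definitions 3.2 and 3.3], written componentwise with $(u,v)$ in place of $(\sigma^G,\sigma^H)$.

**Definition 3.1.** The point $\bar z$ is *C-stationary* if some multiplier $y$ satisfies (2) and

$$\nabla f(\bar z)+D(\bar z)y=0,\qquad\lambda\ge0,\tag{3}$$

$$\langle u_{\beta\beta},v_{\beta\beta}\rangle\ge0.\tag{4}$$

**Definition 3.2.** *SCMPCC-LICQ* holds at $\bar z$ if $y=0$ is the only multiplier satisfying (2) and $D(\bar z)y=0$.

The whole analysis rests on the $C^1$ map

$$\Theta(z,w):=\big(g_I(z),\ h(z),\ T_{-w}G(z),\ T_wH(z)\big),\qquad(z,w)\in\mathbb R^n\times\mathbb V.\tag{5}$$

Its Jacobian $A(z):=\mathcal J\Theta(z,0)$ is

$$A(z)(d,w)=\big(\mathcal Jg_I(z)d,\ \ \mathcal Jh(z)d,\ \ \mathcal JG(z)d-G(z)\circ w,\ \ \mathcal JH(z)d+H(z)\circ w\big),$$

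and therefore

$$A(z)^*y=\big(D(z)y,\ \ H(z)\circ v-G(z)\circ u\big).\tag{6}$$

**Lemma 3.3.** *Conditions (2) are equivalent to $G(\bar z)\circ u=H(\bar z)\circ v$. Consequently, SCMPCC-LICQ holds at $\bar z$ if and only if $A(\bar z)$ is surjective.*

*Proof.* By (J2) and (J3), the equation $G(\bar z)\circ u=H(\bar z)\circ v$ says that

$$(t_i^++t_j^+)\,u_{ij}=(t_i^-+t_j^-)\,v_{ij}\qquad\text{for all }i,j.$$

For $i,j\in\beta$ this is no restriction. In the other three cases it reads $u_{ij}=0$, $v_{ij}=0$ and $t_iu_{ij}=-t_jv_{ij}$, which are the three lines of (2). By (6), SCMPCC-LICQ thus says that $A(\bar z)^*$ is injective. ∎

## 4. The smoothing approximation

Put $s_\varepsilon(x)=\sqrt{x^2+\varepsilon^2e}$. The approximation considered in [16] is

$$(P_\varepsilon)\qquad\min f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad\Phi_\varepsilon(z)=0,$$

where $\Phi_\varepsilon=G+H-s_\varepsilon(G-H)$. Its feasible set is denoted by $\mathcal F_\varepsilon$. The last constraint says that $(G(z),H(z))$ lies in

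$$M_\varepsilon:=\{(a,b):a+b=s_\varepsilon(a-b)\}.$$

For each $x$, this set contains exactly one pair with difference $x$, namely

$$m_\varepsilon(x):=\tfrac12\big(s_\varepsilon(x)+x,\ s_\varepsilon(x)-x\big).$$

Both entries belong to $\mathcal K$ and share a Jordan frame with $x$. By (J2),

$$M_0=\{(a,b)\in\mathcal K\times\mathcal K:\langle a,b\rangle=0\},$$

so $\mathcal F_0=\mathcal F$.

**Assumption 4.1.** The set $\mathcal F$ is nonempty, and one compact set $X$ contains $\mathcal F_\varepsilon$ for all sufficiently small $|\varepsilon|$.

This is the boundedness assumption of [16], restricted to small parameters. Nonemptiness, which is needed for the Hausdorff distance to be defined, is tacit there.

### 4.1. Convergence rate of the feasible sets

**Lemma 4.2.** *For all $\varepsilon,\delta\in\mathbb R$ and $x,w\in\mathbb V$, the following hold.*

(a) *$\|m_\varepsilon(x)-m_\delta(x)\|\le\|e\|\,|\varepsilon-\delta|$.*

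(b) *If $(a,b)\in M_\varepsilon$, then $(T_wa,T_{-w}b)\in M_\varepsilon$.*

(c) *If $\varepsilon_k\to0$, $z^k\in\mathcal F_{\varepsilon_k}$ and $z^k\to\bar z$, then $\bar z\in\mathcal F$.*

*Proof.* (a) The function $\varepsilon\mapsto\sqrt{t^2+\varepsilon^2}$ is $1$-Lipschitz. Apply the norm bound in (J1).

(b) For $\varepsilon=0$, use $T_{\pm w}\mathcal K=\mathcal K$ and $\langle T_wa,T_{-w}b\rangle=\langle a,b\rangle$.

Let $\varepsilon\ne0$. For real $a_i,b_i$, the equation $a_i+b_i=\sqrt{(a_i-b_i)^2+\varepsilon^2}$ is equivalent to $a_i>0$ and $a_ib_i=\varepsilon^2/4$. Applying this to eigenvalues in a common frame gives

$$M_\varepsilon=\big\{\big(a,\tfrac{\varepsilon^2}{4}a^{-1}\big):a\in\operatorname{int}\mathcal K\big\}.$$

The claim now follows from (1).

(c) By (a), the pair $(G(z^k),H(z^k))$ is within $\|e\||\varepsilon_k|$ of the closed set $M_0$. Let $k\to\infty$ here and in the constraints on $g$ and $h$. ∎

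**Lemma 4.3.** *Let SCMPCC-LICQ hold at $\bar z\in\mathcal F$. There are $\rho,\ell>0$ such that*

$$d(z,\mathcal F_\delta)\le\ell\,|\varepsilon-\delta|$$

*whenever $|\varepsilon|,|\delta|\le\rho$, $z\in\mathcal F_\varepsilon$ and $\|z-\bar z\|\le\rho$.*

*Proof.* By Lemma 3.3, Lemma 2.1 applies to $\Theta$ at $(\bar z,0)$. Let $U,N,C$ be as in that lemma, and put $\ell=C\|e\|$. Given $\varepsilon,\delta,z$, set

$$x=G(z)-H(z),\qquad(a,b)=m_\delta(x),\qquad\eta=(g_I(z),h(z),a,b).$$

Since $(G(z),H(z))=m_\varepsilon(x)$, Lemma 4.2(a) gives $\|\eta-\Theta(z,0)\|\le\|e\||\varepsilon-\delta|$. So, if $\rho$ is small, then $(z,0)\in U$ and $\eta\in N$. We obtain $(z',w)$ with

$$\Theta(z',w)=\eta,\qquad\|z'-z\|\le\ell\,|\varepsilon-\delta|.$$

By (5) and Lemma 4.2(b),

$$g_I(z')=g_I(z)\le0,\qquad h(z')=h(z)=0,\qquad(G(z'),H(z'))=(T_wa,T_{-w}b)\in M_\delta.$$

Finally, $\|z'-\bar z\|\le(1+2\ell)\rho$, so $g_i(z')<0$ for $i\notin I$ if $\rho$ is small. Hence $z'\in\mathcal F_\delta$. ∎

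The case $\delta=0$ of the following theorem is the main theorem of [16].

**Theorem 4.4.** *Let Assumption 4.1 hold, and let SCMPCC-LICQ hold at every point of $\mathcal F$. There are $\varepsilon_0,\ell>0$ such that, for all $\varepsilon,\delta\in[-\varepsilon_0,\varepsilon_0]$, the set $\mathcal F_\varepsilon$ is nonempty and compact, and*

$$\mathbb H(\mathcal F_\varepsilon,\mathcal F_\delta)\le\ell\,|\varepsilon-\delta|.$$

*Proof.* We claim that for some $\varepsilon_0,\ell>0$,

$$d(z,\mathcal F_\delta)\le\ell\,|\varepsilon-\delta|\qquad(|\varepsilon|,|\delta|\le\varepsilon_0,\ z\in\mathcal F_\varepsilon).$$

Otherwise there are $\varepsilon_k,\delta_k\to0$ and $z^k\in\mathcal F_{\varepsilon_k}$ with $d(z^k,\mathcal F_{\delta_k})>k|\varepsilon_k-\delta_k|$. By Assumption 4.1 and Lemma 4.2(c), a subsequence of $z^k$ converges to some $\bar z\in\mathcal F$. This contradicts Lemma 4.3 at $\bar z$.

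Taking $\varepsilon=0$ in the claim shows that $\mathcal F_\delta\ne\emptyset$. These sets are closed, and they lie in $X$ after $\varepsilon_0$ is decreased if necessary. Exchanging $\varepsilon$ and $\delta$ in the claim gives the Hausdorff estimate. ∎

### 4.2. Optimal values and solutions

Let $\kappa(\varepsilon)$ be the optimal value of $P_\varepsilon$ and $S(\varepsilon)$ its set of global minimizers.

**Theorem 4.5.** *Under the hypotheses of Theorem 4.4, $\kappa$ is Lipschitz continuous on a neighborhood of $0$, and $S$ is outer semicontinuous at $0$.*

*Proof.* Let $\ell_f$ be a Lipschitz constant of $f$ on a ball containing $X$. For small $|\varepsilon|$ and $|\delta|$, a minimizer of $P_\varepsilon$ exists and lies within $\ell|\varepsilon-\delta|$ of a point of $\mathcal F_\delta$. Thus $\kappa(\delta)\le\kappa(\varepsilon)+\ell_f\ell|\varepsilon-\delta|$, and the same holds with $\varepsilon$ and $\delta$ exchanged.

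If $\varepsilon_k\to0$, $z^k\in S(\varepsilon_k)$ and $z^k\to\bar z$, then $\bar z\in\mathcal F$ by Lemma 4.2(c). Moreover $f(\bar z)=\lim\kappa(\varepsilon_k)=\kappa(0)$, so $\bar z\in S(0)$. ∎

### 4.3. Limits of stationary points

For $\varepsilon\ne0$, problem $P_\varepsilon$ has $C^1$ data, and its stationary points are its KKT points. Assumption 4.1 is not needed in this subsection.

**Theorem 4.6.** *Let $0\ne\varepsilon_k\to0$, and let $z^k$ be a stationary point of $P_{\varepsilon_k}$. Every accumulation point $\bar z$ of $\{z^k\}$ belongs to $\mathcal F$. If SCMPCC-LICQ holds at $\bar z$, then $\bar z$ is C-stationary.*

*Proof.* Pass to a subsequence with $z^k\to\bar z$. Then $\bar z\in\mathcal F$ by Lemma 4.2(c). For large $k$ the constraints $g_i$ with $i\notin I$ are inactive at $z^k$, so there are $\lambda^k\ge0$, $\mu^k$ and $\sigma^k$ with

$$\nabla f(z^k)+\mathcal Jg_I(z^k)^*\lambda^k+\mathcal Jh(z^k)^*\mu^k+\mathcal J\Phi_{\varepsilon_k}(z^k)^*\sigma^k=0.\tag{7}$$

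Put $a^k=G(z^k)$, $b^k=H(z^k)$ and $x^k=a^k-b^k$. These elements share a Jordan frame. By (J3), $L(a^k)$ and $L(b^k)$ commute and are positive semidefinite. Their sum $L(s_{\varepsilon_k}(x^k))$ is invertible.

Differentiating the identity $(G+H-\Phi_{\varepsilon_k})^2=(G-H)^2+\varepsilon_k^2e$ at $z^k$ yields

$$L(a^k+b^k)\,\mathcal J\Phi_{\varepsilon_k}(z^k)=2L(b^k)\,\mathcal JG(z^k)+2L(a^k)\,\mathcal JH(z^k).$$

Define

$$w^k=2L(a^k+b^k)^{-1}\sigma^k,\qquad u^k=b^k\circ w^k,\qquad v^k=a^k\circ w^k.$$

Then $\mathcal J\Phi_{\varepsilon_k}(z^k)^*\sigma^k=\mathcal JG(z^k)^*u^k+\mathcal JH(z^k)^*v^k$, and $a^k\circ u^k=b^k\circ v^k$ by commutativity. In view of (6) and (7), the multiplier $y^k=(\lambda^k,\mu^k,u^k,v^k)$ satisfies

$$A(z^k)^*y^k=(-\nabla f(z^k),0).\tag{8}$$

By Lemma 3.3, $A(z^k)A(z^k)^*$ converges to the invertible operator $A(\bar z)A(\bar z)^*$. Applying $A(z^k)$ to (8) therefore shows that $y^k$ converges to some $y=(\lambda,\mu,u,v)$, with $\lambda\ge0$. The limit of (8) gives (3) and, by Lemma 3.3, also (2).

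It remains to prove (4). Choose a real polynomial $\pi$ that equals $1$ at $0$ and vanishes at the nonzero eigenvalues of $\bar x$. Then

$$R_k:=Q(\pi(x^k))\ \longrightarrow\ Q(\pi(\bar x))=Q\Big(\sum_{i\in\beta}c_i\Big),$$

and by (J3) the limit is the projection $u\mapsto u_{\beta\beta}$. On each Peirce subspace of a frame of $x^k$, the operators $R_k$, $L(a^k)$ and $L(b^k)$ act as scalars, the last two nonnegative. Hence

$$\langle R_ku^k,R_kv^k\rangle=\big\langle w^k,\ L(b^k)R_k^2L(a^k)\,w^k\big\rangle\ge0.$$

Letting $k\to\infty$ gives (4). ∎

**Remark 4.7.** The same computation with $f=0$ shows that, for $\varepsilon\neq0$, the ordinary LICQ holds at all $z\in\mathcal F_\varepsilon$ near $\bar z$. Indeed, $A(z)^*$ is injective there, and $\sigma=(u+v)/2$. So Theorem 4.6 also applies to sequences of local minimizers.

**Remark 4.8.** There is a second formulation of C-stationarity in [16, Definition 3.1]. It replaces (2) and (4) by $v=V(u+v)$ for some $V$ in Clarke's generalized Jacobian $\partial\Pi_{\mathcal K}(\bar x)$. The proof of [16, Theorem 4.11] verifies only (2)–(4). The multiplier found above satisfies the second formulation too, by the usual Jacobian consistency argument for Chen–Mangasarian smoothings (compare [5, 6, 14]), which we include for completeness.

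Let $V_k$ be the Jacobian of $x\mapsto\frac12(x+s_{\varepsilon_k}(x))$ at $x^k$. Then $V_k=L(a^k+b^k)^{-1}L(a^k)$, so $v^k=V_k(u^k+v^k)$. With the probability density $\omega(\tau)=\frac12(1+\tau^2)^{-3/2}$, integration on each eigenvalue gives

$$\tfrac12(x+s_\varepsilon(x))=\int_{\mathbb R}\Pi_{\mathcal K}(x-\varepsilon\tau e)\,\omega(\tau)\,d\tau.$$

The projection is nonexpansive, and it is smooth at invertible elements. Dominated convergence therefore gives

$$V_k=\int_{\mathbb R}\mathcal J\Pi_{\mathcal K}(x^k-\varepsilon_k\tau e)\,\omega(\tau)\,d\tau.$$

For almost every $\tau$, the Jacobians under the integral have norm at most $1$, and their cluster points lie in $\partial\Pi_{\mathcal K}(\bar x)$ by the definition of that set. Since the set is compact and convex, Jensen's inequality and dominated convergence give $d(V_k,\partial\Pi_{\mathcal K}(\bar x))\to0$. Any cluster point $V$ of $\{V_k\}$ has the required property.

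## 5. Conclusion

SCMPCC-LICQ is equivalent to the map (5) being a submersion at $(\bar z,0)$. The scalings in that map preserve every $M_\varepsilon$, so the inverse function theorem moves feasible points from one parameter value to another at linear cost. This gives the rate theorem of [16] and its consequences for optimal values and solutions. The adjoint of the same Jacobian gives the theorem on stationary points. The argument uses the homogeneity of $\mathcal K$ through (1), and we make no claim for cones that are not symmetric.

## REFERENCES

[1] C. Bao, C. Ding, F. Feng and J. Li, Stratification for nonlinear semidefinite programming, preprint, arXiv:2601.08362, 2026.

[2] A. L. Bishop, M. I. Reich and Z. Manchester, Complementarity by construction: A Lie-group approach to solving quadratic programs with linear complementarity constraints, preprint, arXiv:2604.11991, 2026.

[3] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

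[4] G. Bouza and G. Still, Mathematical programs with complementarity constraints: Convergence properties of a smoothing method, *Mathematics of Operations Research*, 32 (2007), 467–483.

[5] C. Chen and O. L. Mangasarian, A class of smoothing functions for nonlinear and mixed complementarity problems, *Computational Optimization and Applications*, 5 (1996), 97–138.

[6] X. Chen, L. Qi and D. Sun, Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities, *Mathematics of Computation*, 67 (1998), 519–540.

[7] C. Ding, D. Sun and J. J. Ye, First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints, *Mathematical Programming*, 147 (2014), 539–579.

[8] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd edition, Springer, New York, 2014.

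[9] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.

[10] M. Fukushima and J.-S. Pang, Convergence of a smoothing continuation method for mathematical programs with complementarity constraints, *Lecture Notes in Economics and Mathematical Systems*, 477 (1999), 99–110.

[11] W. Hou, Y. Peng and C. Ding, An inexact augmented Lagrangian method for semidefinite complementarity optimization with applications, preprint, arXiv:2611.14885, 2026.

[12] F. Permenter, A geodesic interior-point method for linear optimization over symmetric cones, arXiv:2008.08047, 2020.

[13] S. H. Schmieta and F. Alizadeh, Extension of primal-dual interior point algorithms to symmetric cones, *Mathematical Programming*, 96 (2003), 409–438.

[14] T. Yan and M. Fukushima, Smoothing method for mathematical programs with symmetric cone complementarity constraints, *Optimization*, 60 (2011), 113–128.

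[15] Y. Zhang, L. Zhang and J. Wu, Convergence properties of a smoothing approach for mathematical programs with second-order cone complementarity constraints, *Set-Valued and Variational Analysis*, 19 (2011), 609–646.

[16] Y. Zhang, L. Zhang and J. Wu, On the convergence properties of a smoothing approach for mathematical programs with symmetric cone complementarity constraints, *Journal of Industrial and Management Optimization*, 14 (2018).
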